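# ClusterFL Revisited: A Difference-of-Convex Proof of Convergence for Its ADMM Update

Claude

*Autonomous unpublished manuscript*

ClusterFL trains clustered federated models with the Alternating Direction Method of Multipliers (ADMM). Its main theorem asserts that, for a fixed cluster matrix and non-convex local losses, the steps vanish and every limit point satisfies the KKT conditions. The usual proofs of such results track the augmented Lagrangian or an envelope of it. We give a shorter proof, based on an identity showing that the model weights follow the difference-of-convex algorithm. Two tangent inequalities then show that the training objective itself decreases. The proof covers the joint weight update analyzed in the original appendix. It assumes Lipschitz gradients, an objective bounded below on the whole space, and the original penalty condition, taken with the strong convexity modulus of the joint subproblem. Read literally for the parallel node update, the printed theorem is false. We give a counterexample, and prove the same conclusions for that update when the penalty also exceeds an explicit multiple of the largest cluster size.

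CCS Concepts: • **Mathematics of computing → Nonconvex optimization**; • **Computing methodologies → Distributed algorithms**.

Additional Key Words and Phrases: Federated learning, ADMM, difference-of-convex algorithm, convergence analysis

## 1 INTRODUCTION

Clustered federated learning lets users with similar data improve each other's models without exchanging samples. ClusterFL, introduced by Ouyang et al. [1], alternates between estimating a cluster matrix and optimizing the model weights by ADMM [2]. Its main guarantee [1, Theorem 1] concerns the ADMM loop with the cluster matrix fixed.

The proof in [1] follows the standard plan for non-convex ADMM [3]. It bounds the dual step by the primal step, shows that the augmented Lagrangian decreases, and bounds the augmented Lagrangian from below. However, this plan makes little use of the fact that the clustering term is a multiple of a squared norm.

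In this paper, we use that fact to eliminate both server variables. What remains is a one-step recursion for the weights, namely the difference-of-convex algorithm (DCA) for a particular splitting of the objective. None of the three estimates above is then needed.

The statement to be proved requires some care. Two weight updates appear in [1]: a *joint* minimization, which its appendix analyzes, and a *parallel* minimization, which the nodes run. We treat both, with the subproblems solved exactly. This paper makes the following contributions:

- For the joint update, we prove all three conclusions of [1, Theorem 1] with no additional lower bound on the penalty. We take the modulus in the penalty condition to be that of the joint subproblem, and the objective to be bounded below on the whole space. Examples show that the theorem fails under the weaker readings of these two hypotheses.
- For the parallel update, we show that the printed hypotheses are insufficient. We prove the conclusions when, in addition, the penalty satisfies $\rho>4\beta C$. Here $\beta$ is the clustering weight and $C$ is the largest cluster size.
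- For the joint update with strongly convex losses, we recover the linear rate of [1, Theorem 2] under the same parameter conditions.

Section 2 discusses earlier proofs, Section 3 sets up the iteration, and Section 4 states the results. Section 5 gives the counterexamples and Section 6 concludes. The complete proof of the main theorem consists of Section 3.2 and Appendix A.

## 2 RELATED WORK

**Non-convex ADMM.** The three-estimate argument used in [1] comes from Hong et al. [3]. Related arguments appear in [4, 5], and recently in [6] for weakly convex objectives. Themelis and Patrinos [7] simplify and sharpen this theory by reducing ADMM to Douglas–Rachford splitting and studying an envelope function. These are the simplest earlier proofs we know. They cover much more general problems than ours, and each works with an auxiliary merit function. Our main proof works with the objective alone.

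We use no lemma of [1]. Its Lemma 1 treats $\|FX\|\le\sigma_{\max}\|X\|$ as an equality, and uses an optimality condition with $\Omega^{t+1}$ in place of $\Omega^t$. One can instead bound the dual step through the clustering term, as in [3, 6], which gives descent for $\rho>4\beta$. However, the hypotheses also admit smaller penalties, and our proof covers these too.

**Difference-of-Convex Algorithm.** DCA and its descent inequality are due to Pham Dinh and Le Thi [8]. Rotaru et al. [9] allow a weakly convex component, as we do. The Bregman interpretation of DCA is developed in [10], and Niu [11] studies an under-relaxed version. Our recursion can also be read as an over-relaxed version. Yan and Yin [12] show that a quadratic block yields additional equivalences among ADMM schemes. The descent inequality we use is therefore classical. What we believe to be new is the identification of this ADMM update with DCA, and the resulting proof.

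**Parallel Updates and Linear Rates.** Parallel ADMM is usually stabilized by proximal terms [13, 14], which ClusterFL does not have. For the parallel update we borrow the standard device of adding a squared step to the merit function, used for example in [14]. Our proof of the linear rate is a contraction argument of the kind given by Giselsson and Boyd [15].

## 3 APPROACH OVERVIEW

### 3.1 Problem Formulation

Fix a nonzero cluster matrix $F\in\mathbb R^{M\times K}$ with $K\le M$, and let $\sigma$ be its largest singular value. As in [1], its columns need not be orthonormal. The rows $w_1,\dots,w_M$ of $W\in\mathbb R^{M\times D}$ are the local models, and $f_i$ is the loss of node $i$, including its regularizer $\alpha\|w_i\|^2$. Norms and inner products are Frobenius. For $\beta>0$, the objective is

$$P(W)=f(W)-\beta\|F^TW\|^2,\qquad f(W)=\sum_{i=1}^M f_i(w_i).$$

With $g(\Omega)=-\beta\|\Omega\|^2$ and a penalty $\rho>0$, the augmented Lagrangian is

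$$L_\rho(W,\Omega,U)=f(W)+g(\Omega)+\langle U,F^TW-\Omega\rangle+\frac\rho2\|F^TW-\Omega\|^2 .$$

Starting from any $(W^0,\Omega^0,U^0)$, each iteration first computes $W^{t+1}$ in one of two ways.

- **Joint update.** $W^{t+1}$ minimizes $L_\rho(\cdot,\Omega^t,U^t)$.
- **Parallel update.** Each $w_i^{t+1}$ minimizes $L_\rho(\cdot,\Omega^t,U^t)$ over row $i$, with the other rows held at their values in $W^t$. This is the minimization behind [1, Eq. (6)].

The server then sets

$$\Omega^{t+1}=\frac{\rho F^TW^{t+1}+U^t}{\rho-2\beta},\qquad U^{t+1}=U^t+\rho\,(F^TW^{t+1}-\Omega^{t+1}).\tag{1}$$

### 3.2 Eliminating the Server Variables

Put $\tau=2\beta/\rho$. Substituting the first equation of (1) into the second gives $U^{t+1}=-2\beta\Omega^{t+1}$, an identity also used in [1]. Hence, for $t\ge1$,

$$U^t=-2\beta\Omega^t,\qquad F^TW^{t+1}=(1-\tau)\Omega^{t+1}+\tau\Omega^t.\tag{2}$$

Define

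$$q(W)=\frac\rho2\|F^TW\|^2,\qquad h=q+f,\qquad k=q-\tau f .$$

Then $P=f-\tau q=(1-\tau)h-k$. The joint subproblem is $h$ plus an affine function, and its optimality condition is

$$\nabla h(W^{t+1})=F(\rho\Omega^t-U^t)=\rho(1+\tau)F\Omega^t\qquad(t\ge1).\tag{3}$$

Since $k=(1+\tau)q-\tau h$, equations (3) and (2) give, for $t\ge2$,

$$\nabla k(W^t)=\rho(1+\tau)F\,(F^TW^t-\tau\Omega^{t-1})=\rho(1+\tau)(1-\tau)F\Omega^t .$$

Applying (3) once more, we obtain the key identity

$$\boxed{(1-\tau)\nabla h(W^{t+1})=\nabla k(W^t)}\qquad(t\ge2).\tag{4}$$

This is exactly DCA for the splitting $P=(1-\tau)h-k$.

## 4 CONVERGENCE ANALYSIS

We say that a function $\varphi$ has *modulus* $\mu\in\mathbb R$ if $\varphi-\frac\mu2\|\cdot\|^2$ is convex.

### 4.1 Convergence for Non-convex Models

**Assumption 1 (Lipschitz Gradient).** *Each $f_i$ is differentiable and $\|\nabla f_i(u)-\nabla f_i(v)\|^2\le L_{f_i}\|u-v\|^2$ for all $u,v$, where $L_{f_i}>0$.*

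We write $L_f=\max_iL_{f_i}$ and $\ell=\sqrt{L_f}$. Thus $\nabla f$ is $\ell$-Lipschitz, and $-f$ has modulus $-\ell$.

**Assumption 2 (Lower Bound).** *$P$ is bounded below on $\mathbb R^{M\times D}$.*

**Assumption 3 (Penalty).** *The joint subproblem, or equivalently $h$, has modulus $\gamma>0$, and $\rho\gamma>2L_f/\sigma^2$.*

**Remark 1.** These are the assumptions of [1], with two points made precise.

First, [1] states Assumption 2 on an unspecified set $\mathcal W$. Neither its updates nor its KKT conditions involve a constraint, so we use the whole space. The assumption is then automatic in the model of [1] when the losses are nonnegative, $\alpha\ge\beta$, and $F$ has orthonormal columns.

Second, [1] defines $\gamma$ as the largest modulus of the node subproblems, but its Lemma 2 uses $\gamma$ as a modulus in all of $W$. We assume the latter. Section 5.2 shows that the theorem is false under the weaker reading of either point.

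**Theorem 1.** *Under Assumptions 1–3, the joint update has the following properties.*

- *The steps and the residual vanish:*
$$W^{t+1}-W^t\to0,\qquad U^{t+1}-U^t\to0,\qquad F^TW^{t+1}-\Omega^{t+1}\to0 .$$
- *Every limit point $(W^*,\Omega^*,U^*)$ satisfies the KKT conditions*
$$\nabla f(W^*)+FU^*=0,\qquad \nabla g(\Omega^*)-U^*=0,\qquad F^TW^*-\Omega^*=0 .$$
*In particular, $\nabla P(W^*)=0$.*
- *If the weights $W^t$ lie in a compact set $\mathcal W$, then the distance from $(W^t,\Omega^t,U^t)$ to the set of KKT points tends to zero.*

The proof is in Appendix A. It also shows that $P(W^t)$ is nonincreasing for $t\ge2$. The theorem includes penalties below $4\beta$: for example, $M=K=D=F=1$, $f(w)=\beta w^2$ and $\rho=3\beta$ satisfy all three assumptions.

### 4.2 Convergence for the Parallel Update

Let $C$ be the largest number of nonzero entries in a column of $F$. For a cluster indicator matrix, this is the size of the largest cluster.

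**Theorem 2.** *Suppose that each $f_i$ is continuously differentiable, that the subproblem of node $i$ has modulus $\gamma_i>0$, and that $\rho>4\beta C$. If $P$ is bounded below on a set containing the iterates of the parallel update, then these iterates satisfy all three conclusions of Theorem 1.*

The hypothesis $\rho>4\beta C$ is the only one here that is absent from [1]. We do not claim that its constant is optimal, but Section 5.1 shows that some additional hypothesis is needed. The proof is in Appendix B.

### 4.3 Linear Rate for Strongly Convex Models

Suppose that every $f_i$ is differentiable with modulus $m>2\beta\sigma^2$. Then $P$ has a unique minimizer $W^*$. Put $\Omega^*=F^TW^*$, $U^*=-2\beta\Omega^*$, and

$$E_t=\rho\|\Omega^t-\Omega^*\|^2+\rho^{-1}\|U^t-U^*\|^2 .$$

**Theorem 3.** *In this setting, if $\rho>4\beta$, the joint update satisfies $E_{t+1}\le E_t/(1+\delta)$ for all $t\ge1$, where*

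$$\delta=\min\left\{\frac{\rho^2-4\beta\rho}{4\beta^2},\ \frac{\rho\,(2m/\sigma^2-4\beta)}{\rho^2-4\beta^2}\right\}>0 .$$

This is the rate stated in [1, Theorem 2]. The proof is in Appendix C.

## 5 DISCUSSION

In all examples below, $D=1$ and $\alpha=\beta=\frac12$.

### 5.1 The Printed Condition Fails for the Parallel Update

Take one cluster of $M=24$ nodes, with

$$F=\tfrac1{\sqrt{24}}(1,\dots,1)^T,\qquad f_i(w)=\tfrac18(w-1)^2+\tfrac12w^2,\qquad\rho=3 .$$

Then $P\ge0$, $\sigma=1$ and $L_f=25/16$. Every node subproblem has modulus $11/8$, and the joint subproblem has modulus $5/4$. With either value, $\rho\gamma>25/8=2L_f/\sigma^2$, so all the printed hypotheses hold.

Start all variables at zero. The nodes then share a common weight $w^t$. With $\omega^t=\Omega^t/\sqrt{24}$, the parallel update reads

$$11w^{t+1}=2-23w^t+32\omega^t,\qquad 2\omega^{t+1}=3w^{t+1}-\omega^t .$$

The linear part of this map has trace $39/22$ and determinant $23/22$. Its eigenvalues are therefore complex conjugates of absolute value $\sqrt{23/22}>1$. The first step is nonzero, so the steps of $(w^t,\omega^t)$ grow without bound.

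By the second equation, the steps of $w^t$ tend to zero if and only if those of $\omega^t$ do. Hence neither do. Together with (1) and (2), this shows that all three limits in the first conclusion fail.

### 5.2 The Two Choices in Remark 1

Take $M=K=2$, $f_i(w)=w^2/2$, $\rho=3/2$ and $F=\operatorname{diag}(c,1/\sqrt6)$ with $c\ge1$. The joint and parallel updates coincide, and $L_f=1$, $\sigma=c$. From $\Omega^0=-U^0=(0,1)^T$ we get $F^TW^{t+1}=\Omega^t/3$ and $\Omega^{t+1}=-\Omega^t$, which is a cycle of length two.

- For $c=1$, we have $P\ge0$ and $\rho\max_i\gamma_i=15/4>2$. So the largest node modulus cannot replace $\gamma$ in Assumption 3.
- For $c=2$, Assumption 3 holds with $\gamma=5/4$, and the iterates lie in a compact set. So a lower bound on such a set cannot replace Assumption 2.

The smallest node modulus cannot replace $\gamma$ either. Take $F=(1,1)^T/\sqrt2$, $f_i(w)=w^2/2+2+2\cos w$ and $\rho=8$. Then $P\ge0$, $L_f=9$, and both nodes have modulus $3$, so $\rho\gamma_i=24>18$. Let $x$ minimize $f_i$. Since $f_i''(0)<0$, we have $x\ne0$. At $\Omega=U=0$, both $(x,-x)^T$ and $(-x,x)^T$ solve the joint subproblem, and both leave $\Omega=U=0$. The weights can therefore alternate between them forever.

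## 6 CONCLUSION

For a fixed cluster matrix, the joint ADMM update of ClusterFL is a difference-of-convex iteration. Under Assumptions 1–3, its convergence follows from this identity and the descent of the training objective. The parallel update can diverge under the printed hypotheses, but satisfies the same conclusions once $\rho>4\beta C$. Like the theorems of [1], these results do not cover inexact local training or the outer loop that changes $F$.

## APPENDICES

## A PROOF OF THEOREM 1

Lemma 1 rewrites the hypotheses in terms of $\tau$, and Lemma 2 derives descent from (4).

**Lemma 1.** *Assumptions 1–3 imply $\tau<1$ and $\gamma>2\tau\ell$.*

*Proof.* For $W$ on a line through the origin on which $\|F^TW\|=\sigma\|W\|$,

$$P(W)\le f(0)+\langle\nabla f(0),W\rangle+\left(\tfrac\ell2-\beta\sigma^2\right)\|W\|^2 .$$

Thus Assumption 2 forces $\ell\ge2\beta\sigma^2$. Assumption 3 now gives $\rho\gamma>2\ell^2/\sigma^2\ge4\beta\ell$, that is, $\gamma>2\tau\ell$.

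Since $\nabla h$ is $(\ell+\rho\sigma^2)$-Lipschitz, we have $\gamma\le\ell+\rho\sigma^2$. If $\rho\sigma^2\le\ell$, then $\rho\gamma\sigma^2\le2\ell^2$, contrary to Assumption 3. Hence $\rho\sigma^2>\ell\ge2\beta\sigma^2$, that is, $\tau<1$. □

**Lemma 2.** *Under Assumptions 1–3, for $t\ge2$,*

$$P(W^t)-P(W^{t+1})\ge\left(\tfrac\gamma2-\tau\ell\right)\|W^{t+1}-W^t\|^2 .$$

*Proof.* The function $(1-\tau)h$ has modulus $(1-\tau)\gamma$. Since $q$ is convex, $k=\tau h-2\tau f+(1-\tau)q$ has modulus $\tau(\gamma-2\ell)$. With $\Delta=W^{t+1}-W^t$, their tangent inequalities are

$$(1-\tau)\big(h(W^t)-h(W^{t+1})\big)\ge-\langle(1-\tau)\nabla h(W^{t+1}),\Delta\rangle+\tfrac{(1-\tau)\gamma}2\|\Delta\|^2,$$

$$k(W^{t+1})-k(W^t)\ge\langle\nabla k(W^t),\Delta\rangle+\tfrac{\tau(\gamma-2\ell)}2\|\Delta\|^2 .$$

Add them. The inner products cancel by (4), and $P=(1-\tau)h-k$. □

*Proof of Theorem 1.*

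- **Vanishing steps.** The constant in Lemma 2 is positive by Lemma 1, and $P$ is bounded below. Summing over $t$ gives $W^{t+1}-W^t\to0$. Put $s^t=\Omega^t-\Omega^{t-1}$. By (2), for $t\ge2$,
$$(1-\tau)s^{t+1}+\tau s^t=F^T(W^{t+1}-W^t).\tag{5}$$
If $\tau<\frac12$, then $\|s^{t+1}\|\le\frac\tau{1-\tau}\|s^t\|+o(1)$ with $\frac{\tau}{1-\tau}<1$, so $s^t\to0$.

  If $\tau\ge\frac12$, then $\gamma>\ell$, so $q=h-f$ is strongly convex. Thus $F$ has rank $M$, and is invertible because $K\le M$. By (3), $\rho(1+\tau)Fs^t=\nabla h(W^{t+1})-\nabla h(W^t)\to0$, so again $s^t\to0$.

  In both cases, (1) and (2) give
$$\rho\,(F^TW^{t+1}-\Omega^{t+1})=U^{t+1}-U^t=-2\beta s^{t+1}\to0 .$$

- **Limit points.** Along a subsequence on which $(W^t,\Omega^t,U^t)\to(W^*,\Omega^*,U^*)$, we also have $W^{t+1}\to W^*$. The residual vanishes, so $F^TW^*=\Omega^*$. By (2), $U^*=-2\beta\Omega^*=\nabla g(\Omega^*)$. Passing to the limit in
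$$\nabla f(W^{t+1})+FU^t+\rho F(F^TW^{t+1}-\Omega^t)=0\tag{6}$$
gives $\nabla f(W^*)+FU^*=0$. The three conditions together give $\nabla P(W^*)=0$.

- **Compact case.** If $W^t$ is bounded, then so is $\Omega^t$, because the residual vanishes, and so is $U^t$, by (2). A bounded sequence approaches the set of its limit points, and these are KKT points. □

## B PROOF OF THEOREM 2

Here $\tau<\frac12$, since $C\ge1$. Equations (2) and (5) use only the server update, so they still hold. Fix $t\ge2$ and write

$$\Delta=W^{t+1}-W^t,\qquad y=F^T\Delta,\qquad d_i=\sum_jF_{ij}^2,$$

with $\Delta_i$ the $i$-th row of $\Delta$.

Node $i$ lowers its subproblem by at least $\frac{\gamma_i}2\|\Delta_i\|^2$. Summing over the nodes gives

$$f(W^{t+1})-f(W^t)+\langle U^t+\rho(F^TW^t-\Omega^t),\,y\rangle\le-\frac12\sum_i(\gamma_i+\rho d_i)\|\Delta_i\|^2 .$$

By (2), $U^t+\rho(F^TW^t-\Omega^t)=-2\beta F^TW^t-2\beta(1+\tau)s^t$. The left side therefore equals

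$$P(W^{t+1})-P(W^t)+\beta\|y\|^2-2\beta(1+\tau)\langle s^t,y\rangle .$$

Substituting $y=(1-\tau)s^{t+1}+\tau s^t$ from (5) and expanding verifies that

$$2\langle s^t,y\rangle+(1-\tau)\big(\|s^{t+1}\|^2-\|s^t\|^2\big)=2\|y\|^2-(1-\tau)(1-2\tau)\|s^{t+1}-s^t\|^2\le2\|y\|^2 .$$

Consequently, $V_t=P(W^t)+\beta(1-\tau^2)\|s^t\|^2$ satisfies

$$V_{t+1}-V_t\le\beta(1+2\tau)\|y\|^2-\frac12\sum_i(\gamma_i+\rho d_i)\|\Delta_i\|^2 .$$

Cauchy–Schwarz in each column of $F$ gives $\|y\|^2\le C\sum_id_i\|\Delta_i\|^2$. Since $\beta(1+2\tau)C<2\beta C<\rho/2$, we obtain

$$V_{t+1}\le V_t-\frac12\sum_i\gamma_i\|\Delta_i\|^2 .$$

As $V_t\ge P(W^t)$ is bounded below, $W^{t+1}-W^t\to0$.

The remaining steps are those in the proof of Theorem 1 for $\tau<\frac12$. The only change is that the left side of (6) gains the term $\rho\,(\operatorname{diag}(d_i)-FF^T)\Delta$, which tends to zero. □

## C PROOF OF THEOREM 3

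Fix $t\ge1$ and put

$$x=\Omega^t-\Omega^*,\qquad x'=\Omega^{t+1}-\Omega^*,\qquad y=F^T(W^{t+1}-W^*).$$

By (2), $E_t$ is a fixed multiple of $\|x\|^2$, and $(1-\tau)x'=y-\tau x$. Since $\nabla P(W^*)=0$, we have $\nabla h(W^*)=\rho(1+\tau)F\Omega^*$. Subtracting this from (3) and using strong convexity gives

$$(\rho+2\beta)\langle x,y\rangle=\langle\nabla h(W^{t+1})-\nabla h(W^*),\,W^{t+1}-W^*\rangle\ge(\rho+m/\sigma^2)\|y\|^2 .$$

Let $\theta=(\rho+2\beta)/(\rho+m/\sigma^2)<1$. Then $\|y\|^2\le\theta\langle x,y\rangle$, and hence $\|y\|\le\theta\|x\|$. Moreover,

$$(1-\tau)^2\|x'\|^2\le\tau^2\|x\|^2+(1-2\tau/\theta)\|y\|^2 .$$

If $\theta\le2\tau$, the right side is at most $\tau^2\|x\|^2$, and

$$\left(\frac{1-\tau}{\tau}\right)^2=1+\frac{\rho^2-4\beta\rho}{4\beta^2}.$$

If $\theta>2\tau$, the right side is at most $(\theta-\tau)^2\|x\|^2$. Since $0<\theta-\tau\le\theta(1-\tau)$,

$$\left(\frac{1-\tau}{\theta-\tau}\right)^2\ge1+\frac{2(1-\theta)}{\theta(1-\tau)}=1+\frac{\rho\,(2m/\sigma^2-4\beta)}{\rho^2-4\beta^2}.$$

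In both cases, $\|x'\|^2\le\|x\|^2/(1+\delta)$. □
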